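# When Depth Is Not Enough: The Label Complexity of Semi-supervised In-Context Learning with Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep linear attention can exploit unlabeled demonstrations from a symmetric two-class Gaussian mixture, and this has been read as in-context Expectation Maximization. We show that this success is specific to two classes. For $k$ classes whose means form a randomly rotated simplex, we find the asymptotically optimal error of linear attention over all depths, widths and weights, given unlimited unlabeled data. (1) For every $k\ge3$, its excess error with $m$ labels is $(\kappa_k+o(1))/m$ for an explicit $\kappa_k>0$, whereas for $k=2$ it is exponentially small. (2) As $k\to\infty$ at signal-to-noise ratio of order $\log k$, its error drops from one to zero at an explicit threshold of order $k^2/\log k$ labels. (3) Softmax attention, with polylogarithmic depth, no MLP and polynomially many unlabeled examples, achieves exponentially small excess error in the first regime and needs one label per class in the second. Its guarantee holds for all well-conditioned affinely independent means. (4) A causal mask also removes the barrier: causal linear attention approaches the Bayes error.

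## 1 Introduction

Labels are often the expensive part of a prompt. Classical theory explains how unlabeled data can replace them: the unlabeled examples reveal the clusters, and labels are needed only to name the clusters. The excess error then falls exponentially in the number of labels (Castelli and Cover, 1995).

Li et al. (2025) showed that linear attention can do this in context when the two class means are $\pm\mu$. One layer gains nothing from unlabeled data. Deeper models compute high-degree polynomials of the sample covariance and attain the exponential rate. They relate this computation to Expectation Maximization (EM), and their experiments rank linear attention above softmax attention. This suggests that depth is the resource that matters, and leads us to ask:

> ***Q:*** *Is depth enough for attention to learn clusters from unlabeled data, so that labels are needed only to name them?*

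We study the $k$-class version of their model, in which the means form a regular simplex. Unlabeled data determine the task up to a permutation of the classes. Linear attention, at any depth, determines it only up to an orthogonal transformation of the $(k-1)$-dimensional span of the means. The groups $S_k$ and $O(k-1)$ coincide exactly when $k=2$. For larger $k$, labels must supply $(k-1)(k-2)/2$ continuous parameters. We compute this cost and show how to avoid it.

◇ **The limit of linear attention (§3).** We obtain its optimal error with sharp constants, for fixed $k$ (Theorem 1) and growing $k$ (Theorem 2). The lower bounds hold for all weights and any amount of unlabeled data.

◇ **Softmax needs labels only for naming (§4.1).** With one label per class, an attention-only network has at most three times the error of an oracle that knows the means, up to any prescribed $\varepsilon$ (Theorem 3). This gives an exponential separation in label complexity at three classes, and a nearly quadratic one in $k$.

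◇ **The mask matters (§4.2).** Causal linear attention computes every polynomial of the prompt, without positional encodings (Theorem 4).

### 1.1 Related Work

**Semi-supervised in-context learning.** The closest work is Li et al. (2025), which treats two classes and whose negative result concerns one layer. Liu and Yang (2026) emulate multi-class EM using softmax attention, MLPs and chain of thought. Their analysis starts from labeled class means that are already near the truth. Lutz et al. (2026) study how trained transformers use unlabeled points in multi-class prompts.

**Softmax versus linear attention.** Collins et al. (2024) separate the two mechanisms at one layer. Gabet et al. (2026) analyze softmax attention on Gaussian mixtures with infinite prompts and show that it can be a Bayes-optimal denoiser. That linear attention acts through the Gram matrix is standard (see, e.g., Ahn et al., 2023). To our knowledge, the resulting label complexity was not known.

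**Techniques.** Using third moments to resolve a rotational ambiguity is the basis of tensor methods (Hsu and Kakade, 2013; Anandkumar et al., 2014). Theorem 3 uses their power iteration. Transformer implementations of tensor power steps and of Newton inversion appear in Chen et al. (2025) and Fu et al. (2024). The shrinker in Theorem 2 is an instance of rotationally invariant matrix denoising (Bun et al., 2016; Troiani et al., 2022), and we prove its optimality in the case we need. Theorem 4 uses the quasi-shuffle identity for iterated sums (Diehl et al., 2020). Cirone et al. (2024) apply related ideas to state-space models.

## 2 Problem Setup and Preliminaries

We write $\varphi,\Phi$ for the standard normal density and distribution function, and $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$. For a square matrix $B$, the matrix $p(B)$ is obtained by applying $p$ to the singular values.

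### 2.1 Semi-supervised Data Model

Let $r=k-1\le d$. Fix unit vectors $v_1,\dots,v_k\in\mathbb R^r$ with pairwise inner products $-1/r$. The matrix $V=[v_1\cdots v_k]$ satisfies $VV^\top=(k/r)I$ and $V\mathbf 1=0$. A task is a uniformly random $U\in\mathbb R^{d\times r}$ with orthonormal columns. An example of class $c$ is
$$x=\mu_c+\sigma\xi,\qquad \mu_c=Uv_c,\qquad \xi\sim\mathcal N(0,I_d).$$

The prompt has $n$ examples in random order, $n/k$ from each class. In each class, $\ell\ge1$ examples carry a one-hot label $\mathbf y_i\in\mathbb R^k$, and the others have $\mathbf y_i=0$. The number of labels is $m=k\ell$. The query $x$ has a uniform class $y\in[k]$. For $k=2$ this is the model of Li et al. (2025) with the class and label counts fixed.

The oracle error is
$$\mathcal E_0(\sigma)=\mathbb P\big(\arg\max_c\langle x,\mu_c\rangle\ne y\big).$$
For means of equal norm, it is the Bayes error given the means.

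### 2.2 In-context Learning and Attention

The context tokens are $z_i=(x_i,1,\mathbf y_i,0)$ and the query token is $z_{n+1}=(x,1,0,1)$. All tokens are padded with zeros to an arbitrary width. A layer adds the outputs of finitely many heads to each token. With scores $a_{ij}=z_i^\top W_{qk}z_j$, the linear, softmax and causal linear heads output, respectively,
$$\sum_{j\le n}a_{ij}W_vz_j,\qquad \frac{\sum_{j\le n}e^{a_{ij}}W_vz_j}{e^\beta+\sum_{j\le n}e^{a_{ij}}},\qquad \sum_{j\le i}a_{ij}W_vz_j .$$
The term $e^\beta$ represents a start token with zero value. Giving linear attention such a token would not change our lower bounds.

The network reads $k$ logits linearly from the final query token and predicts the largest. It has no MLPs, normalization or positional encodings. The linear model contains the deep and looped models of Li et al. (2025). Let $\mathcal E_{\rm lin}(m)$ be the infimum of its error over all depths, widths, heads, weights and context lengths $n$.

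## 3 The Limit of Linear Attention at Every Depth

### 3.1 What Linear Attention Learns from Unlabeled Data

A **second-moment learner** is any measurable function of the query, the labeled examples, and the sums $\sum x_i$ and $\sum x_ix_i^\top$ over the unlabeled examples.

Let $P=UU^\top$, and choose an orthonormal basis $U_0$ of its range as a function of $P$. Then $U=U_0O$, where $O$ is Haar distributed on $O(r)$ and independent of $P$. The plug-in estimate of $U$ is $\hat U=\frac rm\sum_ix_i(V\mathbf y_i)^\top$. With $\bar s=m/(\sigma^2r^2)$,
$$B:=\sqrt{\bar s}\,U_0^\top\hat U=\sqrt{\bar s}\,O+N,\qquad N_{ab}\overset{\rm iid}\sim\mathcal N(0,1/r).\tag{1}$$

**Lemma 1.**

*(a) Every linear attention network is a second-moment learner.*

*(b) For every $n$, no second-moment learner has smaller error than the Bayes rule given $(P,B,x)$.*

*(c) For every odd polynomial $p$ of degree $2j+1$, there are linear attention networks of depth $3j+2$ whose logits converge in probability to $\langle x,U_0p(B)v_c\rangle$ as $n\to\infty$.*

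The proofs for this section are in Appendix A. The lemma has a simple reading:

> *Linear attention of any depth learns only the span of the class means from unlabeled data.*

For $k=2$, the matrix $O$ is a sign, which (1) reveals with error probability $\Phi(-\sqrt m/\sigma)$. This is the exponential term in Theorem 2 of Li et al. (2025). For $k\ge3$, the matrix $O$ ranges over a continuum.

### 3.2 Three Classes Already Lose the Exponential Rate

**Theorem 1.** *Fix $k\ge3$, $d\ge k-1$ and $\sigma>0$. As $m\to\infty$,*
$$\mathcal E_{\rm lin}(m)=\mathcal E_0(\sigma)+\frac{\kappa_k(\sigma)+o(1)}{m},$$
*where, for $T\sim\mathcal N(\sqrt{k/r}/\sigma,\,1)$,*
$$\kappa_k(\sigma)=\frac{(k-1)(k-2)}4\,\mathbb E\Big[\varphi(T)\Phi(T)^{k-3}\Big((T+\sigma\sqrt{kr})\,\Phi(T)+\varphi(T)\Big)\Big]>0 .$$
*The lower bound holds for all second-moment learners, and five layers attain it.*

### 3.3 A Sharp Threshold for Many Classes

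As $k$ grows, the oracle needs $\sigma^{-2}$ to exceed about $2\log k$. We therefore set $\sigma^{-2}=2\gamma\log k$ with $\gamma>1$ fixed, so that $\mathcal E_0(\sigma)\to0$.

For $s,b>0$, let $f_s(b)$ be the unique $f\in(0,1)$ satisfying
$$\sqrt s\,b=\frac f{1-f^2}-sf .\tag{2}$$
Writing $t=1-f^2$, define
$$q(s)=\frac1{\pi s}\int_0^1f^2\Big(\frac{1+f^2}{t^2}-s\Big)\frac{\sqrt{[\,t-(1-2st)^2\,]_+}}{t}\,df .\tag{3}$$
For example, $q(1)=\frac{9\sqrt3}{4\pi}-\frac23\approx0.574$.

**Theorem 2.** *The equation $\gamma q(s_\star)=1$ has a unique solution, and*
$$\frac{\gamma}{\gamma^2-1}\le s_\star\le\frac1{\gamma-1}.\tag{4}$$
*Let $k\to\infty$ with any $d\ge k-1$, and suppose $m/(\sigma^2k^2)\to s\in(0,\infty)$.*

*(a) If $s<s_\star$, every second-moment learner has error tending to $1$, whatever $n$ is. In particular, $\mathcal E_{\rm lin}(m)\to1$.*

*(b) If $s>s_\star$, linear attention of depth depending only on $(\gamma,s)$ has error tending to $0$, provided $n$ grows fast enough.*

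The optimal network projects the labeled class means onto the span and applies the shrinker (2) to their singular values. Projection alone achieves the upper bound in (4). All further depth therefore saves at most a factor $1+1/\gamma<2$ in labels.

The obstruction does not depend on exact simplex geometry. Part (a) also holds for independent Gaussian means with $k=o(d)$ (Appendix A.3).

## 4 Softmax Attention and Causal Masks Remove the Barrier

### 4.1 Softmax Attention Needs One Label per Class

We now allow arbitrary means with $\|\mu_c\|\le1$. Let $M\in\mathbb R^{(d+1)\times k}$ have columns $(\mu_c,1)$. The means are **$\lambda$-conditioned** if $M^\top M\succeq\lambda^2I$. Simplex means are $1$-conditioned.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\lambda\in(0,1]$, $\varepsilon\in(0,\frac12)$, $\Lambda=d\ell(\sigma+\sigma^{-1})/(\lambda\varepsilon)$ and $n\ge\Lambda^C$. There is a softmax attention network of depth $O(\log^2\Lambda)$ and width $O(d\log^2\Lambda)$, with $O(1)$ heads per layer, whose error is at most*
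$$\mathcal E_0(\sigma)+2\,\mathcal E_0(\sigma/\sqrt\ell)+\varepsilon\tag{5}$$
*for every $\lambda$-conditioned choice of means.*

The proofs for this section are in Appendix B. A labeled token represents a weight vector over the unknown clusters. Attending to the unlabeled examples squares these weights, and repeated squaring selects the best-matching cluster. The token then replaces its noisy feature with the mean of that cluster. The labeled features need not be close to the means: with $\ell=1$ they lie at distance about $\sigma\sqrt d$.

For simplex means, a union bound gives $2\mathcal E_0(\sigma/\sqrt\ell)\le ke^{-\ell/(4\sigma^2)}$. Theorems 1–3 thus give the following label counts.

| Goal | Linear attention, any depth and any $n$ | Softmax attention, polynomial $n$ |
|---|---|---|
| Excess error $\varepsilon\to0$, fixed $k\ge3$ | $(1+o(1))\,\kappa_k(\sigma)/\varepsilon$ | at most $k\lceil4\sigma^2\log(2k/\varepsilon)\rceil$ |
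| Vanishing error as $k\to\infty$, $\sigma^{-2}=2\gamma\log k$ | $(1+o(1))\,s_\star k^2/(2\gamma\log k)$ | $k$ |

### 4.2 Causal Linear Attention Is Universal

Lemma 1 holds because unmasked linear attention is invariant under orthogonal mixing of the context tokens. A causal mask destroys this invariance.

**Theorem 4.** *Fix $n,d,k$. Any $k$ polynomials in the entries of the prompt are exactly the logits of some causal linear attention network. Consequently, the infimum of the error over these networks is the Bayes error given the whole prompt. Under the hypotheses of Theorem 3, the bound (5) is achieved with depth $O(\log^2\Lambda)$ and with width and head count polynomial in $\Lambda$.*

So a causal mask can make linear attention strictly better. This contrasts with the disadvantage that Ding et al. (2024) found for gradient-descent constructions in regression.

## 5 Discussion and Limitations

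With two symmetric classes, finding the principal subspace is the same as finding the clusters. With more classes these are different problems, and unmasked linear attention solves only the first. Conclusions about in-context EM drawn from the binary linear model therefore need not carry over.

Our lower bounds cover every outcome of training, but our upper bounds are constructions. We do not show that gradient descent finds them. The softmax construction uses large weights, and we have not optimized its sample exponent. The sharp constants assume balanced prompts, and attaining them uses abundant unlabeled data. The lower bounds do not cover MLPs or normalization applied to unlabeled tokens.

## A Analysis of Linear Attention

### A.1 Supporting Lemmas

**Proof of Lemma 1.** (a) Let $\Gamma=\sum_{j\le n}z_jz_j^\top$. A linear head maps $z_i$ to $W_v\Gamma W_{qk}^\top z_i$. By induction, after any number of layers token $i$ equals $T(\Gamma)z_i$, with the same matrix $T(\Gamma)$ for all $i$. The labeled examples and the two unlabeled sums determine $\Gamma$.

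(b) Up to row order, the unlabeled feature matrix is $X=FU^\top+\sigma\Xi$, where $F$ has each $v_c^\top$ as a row equally often. Hence $F^\top F$ is a multiple of $I$, and $F^\top\mathbf 1=0$. For any $O'\in O(r)$, there is therefore an orthogonal matrix $R$ with $R\mathbf 1=\mathbf 1$ and $RF=FO'^\top$.

The matrix $RX$ has the law of the data under the task $UO'$, and it has the same two sums as $X$. So the law of these sums depends only on $P$, and revealing $P$ makes them redundant. Given $P$, the likelihood of the labeled examples is proportional to $\exp(r\sqrt{\bar s}\operatorname{tr}B^\top O)$. Thus $B$ is sufficient.

(c) The target logit vector is a linear combination of $V^\top(\hat U^\top P\hat U)^i\hat U^\top Px$ for $i\le j$. Replace $P$ by $\hat P=r(\frac1n\sum_ix_ix_i^\top-\sigma^2I)$, which converges to $P$. One head multiplies a vector held by the query by $\hat U$, $\hat U^\top$ or $\sum_ix_ix_i^\top$, and writes the result to unused coordinates. Fixed linear combinations are absorbed into later weights. In total $3j+2$ multiplications are needed. ∎

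**Lemma 2.** *In (1), let $r\to\infty$ and $\bar s\to s>0$. There is a compactly supported, absolutely continuous law $\rho$ on $[0,\infty)$ with $\int f_s^2\,d\rho=q(s)$ such that the following hold.*

*(i) For each odd polynomial $p$, in probability and in mean,*
$$\tfrac1r\|p(B)\|_F^2\to\int p^2\,d\rho,\qquad \tfrac1r\operatorname{tr}O^\top p(B)\to\int pf_s\,d\rho .$$

*(ii) $\frac1r\mathbb E\|O-\mathbb E[O\mid B]\|_F^2\to1-q(s)$.*

**Proof.** Write the singular value decomposition as $B=\sum_ib_iu_iw_i^\top$, and define
$$\nu_r=\tfrac1r\sum_i\delta_{b_i},\qquad \nu_r'=\tfrac1r\sum_i(u_i^\top Ow_i)\,\delta_{b_i}.$$
Then $|\nu_r'|\le\nu_r$. The norm $\|B\|$ is at most $\sqrt s+3$ with probability tending to one, and all its moments are bounded.

For a square matrix $A$, let $H_A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. For $\operatorname{Im}z>0$, put $G=(z-H_B)^{-1}$ and $g_r=\frac1{2r}\operatorname{tr}G$.

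*Singular values.* The theorem of Dozier and Silverstein (2007), for square matrices whose signal singular values tend to $\sqrt s$, gives $\nu_r\to\rho$ and $g_r\to g$, where
$$g=\frac{\omega}{\omega^2-s},\qquad\omega=z-g .$$
This is the equation for the free convolution of the semicircle law with the uniform law on $\{\pm\sqrt s\}$. By Biane (1997), $g$ extends continuously to the real line. So $\rho$ has density $\frac2\pi\operatorname{Im}\omega(b)$ on $b>0$.

*Overlaps.* Gaussian integration by parts gives
$$\mathbb E\tfrac1{2r}\operatorname{tr}H_NG=\tfrac1{r^2}\,\mathbb E\sum_{a,b\le r}\big(G_{aa}G_{r+b,r+b}+G_{a,r+b}^2\big)=\mathbb Eg_r^2+O(1/r).$$
Taking the trace of $(z-H_B)G=I$, we get
$$\mathbb E\tfrac1{2r}\operatorname{tr}H_OG\to(zg-1-g^2)/\sqrt s .$$
The law of this trace does not depend on $O$, and its variance vanishes by the Gaussian Poincaré inequality. It is the Stieltjes transform of one half of the odd extension of $\nu_r'$. Stieltjes inversion gives $\nu_r'\to f\rho$ weakly in probability, where
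$$f(b)=\big(b-2\operatorname{Re}g(b)\big)/\sqrt s .$$

*Identifying $f$.* The number $\omega=\omega(b)$ solves
$$\omega^3-b\omega^2+(1-s)\omega+sb=0 .$$
Where the density is positive, the roots are $\omega$, $\bar\omega$ and $b-2\operatorname{Re}\omega=-\sqrt sf$. Substituting the third root gives (2). With $t=1-f^2$, the sum and product of the roots give $2\operatorname{Re}\omega=f/(\sqrt s\,t)$ and $|\omega|^2=\sqrt s\,b/f=1/t-s$. Therefore
$$4(\operatorname{Im}\omega)^2=\frac{t-(1-2st)^2}{st^2}.$$
In particular $0<f<1$. The right side of (2) is convex on $[0,1)$, vanishes at $0$ and diverges at $1$. So the solution is unique and $f=f_s$.

The condition $t>(1-2st)^2$ defines an interval of $f\in(0,1)$ on which the three roots are distinct. By continuity, $\omega$ is non-real on all of it. Changing variables from $b$ to $f$ shows that $\int f_s^2\,d\rho$ equals (3). This proves (i).

*Optimality.* Odd polynomials are dense in $L^2(\rho)$, so (i) gives the upper bound in (ii).

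For the lower bound, $\mathbb E[O\mid B]$ is a positive multiple of the gradient of
$$B\mapsto\log\int\exp(r\sqrt{\bar s}\operatorname{tr}B^\top O)\,dO .$$
This function is convex and invariant under left and right orthogonal multiplication. Its gradient therefore has the singular vectors of $B$, with nonnegative coefficients ordered like the $b_i$. Also $\|\mathbb E[O\mid B]\|\le1$. Hence $\mathbb E[O\mid B]=h(B)$ for a random nondecreasing function $h$ with values in $[0,1]$.

The limits of the positive measures $\nu_r$ and $\nu_r+\nu_r'$ have no atoms, so their distribution functions converge uniformly. Consequently, uniformly over all such $h$,
$$\tfrac1r\|O-h(B)\|_F^2=1-2\!\int\! h\,d\nu_r'+\!\int\! h^2d\nu_r=1-q(s)+\!\int(h-f_s)^2d\rho+o_{\mathbb P}(1).$$
The left side is bounded, so we may take expectations. ∎

### A.2 Proof of Theorem 1

Work in the coordinates $U_0$ and put $\tau^2=1/(2r\bar s)=\sigma^2r/(2m)$. Let $\Delta$ be the Laplacian on the unit sphere of $\mathbb R^r$. Let $h_c(w)$ be the probability that $\langle w+\sigma\xi,v_j\rangle$ is largest at $j=c$.

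Suppose $A$ is antisymmetric with independent $\mathcal N(0,\tau^2)$ entries above the diagonal. For a unit vector $v$, the vector $Av$ has covariance $\tau^2(I-vv^\top)$, and $\mathbb EA^2v=-\tau^2(r-1)v$. Taylor's formula gives, for smooth $\psi$,
$$\mathbb E\,\psi(e^Av)=\psi(v)+\tfrac{\tau^2}2\Delta\psi(v)+o(\tau^2).\tag{6}$$

**Lower bound.** Take the polar decomposition $B/\sqrt{\bar s}=\hat OH$. Outside an event of probability $o(1/m)$, we have $\|H-I\|\le m^{-1/4}$. The posterior density of $g=\hat O^\top O$ is proportional to
$$\exp\Big(\frac{\operatorname{tr}Hg}{2\tau^2}\Big)\ \propto\ \exp\Big(-\frac{\operatorname{tr}(I-g)^\top H(I-g)}{4\tau^2}\Big).$$
Its mass outside a fixed symmetric neighborhood of $I$ is exponentially small. Inside, write $g=e^A$. The density is invariant under $g\mapsto g^\top$, so $A$ has mean zero. By dominated convergence, $A/\tau$ converges with all moments to the standard antisymmetric Gaussian matrix, uniformly over these $H$. Thus (6) holds under the posterior.

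Apply (6) to the smooth map $w\mapsto\varphi_\sigma(\cdot-w)$ with values in $L^1(\mathbb R^r)$. After rotation by $\hat O^\top$, the predictive density of class $c$ is
$$\varphi_\sigma(\cdot-v_c)+\tfrac{\tau^2}2\,\Delta_w\varphi_\sigma(\cdot-w)\big|_{w=v_c}+o_{L^1}(\tau^2).$$
The Bayes accuracy is $1/k$ times the integral of the maximum of these densities. The leading terms tie only on a null set. Dominated convergence and the symmetry of the classes give the accuracy
$$1-\mathcal E_0(\sigma)+\tfrac{\tau^2}2\Delta h_1(v_1)+o(\tau^2).\tag{7}$$
By Lemma 1(b), no second-moment learner exceeds this.

**Upper bound.** Write $B/\sqrt{\bar s}=O(I+E)$, where $E$ has independent $\mathcal N(0,2\tau^2)$ entries. Applying $b\mapsto b(3-b^2)/2$ to its singular values gives $OF$, where
$$F=I+A+O(\|E\|^2),\qquad A=(E-E^\top)/2 .$$
By Lemma 1(c), five layers implement this rule as $n\to\infty$.

Near $I$, the accuracy is a smooth function of $F$, because it is an average of nondegenerate Gaussian orthant probabilities. It is maximal at $F=I$. Replacing $F$ by $e^A$ therefore changes it by $O(\|E\|^3)$. At $e^A$ the accuracy is $\frac1k\sum_ch_c(e^{-A}v_c)$, whose expectation is (7) by (6).

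**The constant.** Put $\theta=\sqrt{r/k}\,V^\top w/\sigma$. The map $w\mapsto\sigma\theta$ is an isometry onto $\mathbf 1^\perp$. With $\zeta\sim\mathcal N(0,1)$,
$$h_1(w)=\Psi(\theta):=\mathbb E\prod_{j\ge2}\Phi(\zeta+\theta_1-\theta_j).$$
At $w=v_1$ we have $\theta=D(e_1-\mathbf 1/k)$, where $D=\sqrt{k/r}/\sigma$. The tangent space consists of the zero-sum vectors whose first coordinate is zero, and it has dimension $k-2$. Since $\Psi$ is invariant under adding multiples of $\mathbf 1$,
$$\Delta h_1(v_1)=(k-2)\big[\sigma^{-2}(\partial_{22}\Psi-\partial_{23}\Psi)-D\,\partial_1\Psi\big].$$
With $\varphi$ and $\Phi$ evaluated at $T=\zeta+D$,
$$\partial_1\Psi=r\,\mathbb E\varphi\Phi^{k-2},\qquad\partial_{22}\Psi=-\mathbb E\,T\varphi\Phi^{k-2},\qquad\partial_{23}\Psi=\mathbb E\varphi^2\Phi^{k-3}.$$
Substitution in (7) gives $\kappa_k(\sigma)$. Finally, $\mathbb E\,T\varphi\Phi^{k-2}>0$, because both $\Phi$ and the density of $T$ are larger at $t>0$ than at $-t$. Hence $\kappa_k(\sigma)>0$. ∎

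### A.3 Proof of Theorem 2

**The threshold.** Lemma 2(i) with $p(b)=b$ gives $\int b^2d\rho=1+s$ and $\int bf_s\,d\rho=\sqrt s$. By Cauchy–Schwarz, $q\ge s/(1+s)$. Multiplying (2) by $f_s$ and integrating gives
$$\int\frac{f_s^2}{1-f_s^2}\,d\rho=s(1+q).$$
By Jensen's inequality, $q/(1-q^2)\le s$.

The function $q$ is continuous by (3). To see that it is strictly increasing, note that independent observations (1) at levels $s$ and $s'$ are equivalent to one at level $s+s'$. A linear correction using the second observation reduces a normalized squared error $e>0$ to $e/(1+s'e)$. Now apply Lemma 2(ii). These facts give existence and uniqueness of $s_\star$, and (4).

**Concentration.** Fix an odd polynomial $p$ and put $w_c=U_0p(B)v_c$. The law of $(O,B)$ is invariant under a common right rotation, and $\|p(B)\|$ is bounded with high probability. Concentration of quadratic forms on the sphere, polarization and a union bound therefore reduce inner products to normalized traces. By Lemma 2(i), uniformly over $c\ne c'$ and in probability,
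$$\|w_c\|^2\to\!\int p^2d\rho,\qquad\langle w_c,\mu_c\rangle\to\!\int pf_s\,d\rho,\qquad\langle w_c,\mu_{c'}\rangle\to0 .\tag{8}$$

**Part (b).** Use the logits $\langle x,w_c\rangle$. By (8), the correct logit tends to $\int pf_s\,d\rho$. Since $\sigma\sqrt{2\log k}=\gamma^{-1/2}$, a Gaussian union bound shows that all other logits are at most $(\int p^2d\rho/\gamma)^{1/2}+o_{\mathbb P}(1)$.

If $\gamma q(s)>1$, then $q(s)>\sqrt{q(s)/\gamma}$. So any $p$ close enough to $f_s$ in $L^2(\rho)$ succeeds, and Lemma 1(c) implements it. The choice $p(b)=b$ succeeds when $s>1/(\gamma-1)$.

**Part (a).** By Lemma 1(b), we may assume that the learner sees $\mathcal D=(P,B)$. Let $\hat\mu_c=\mathbb E[\mu_c\mid\mathcal D]$, and let $p_c$ be the density of $x$ given $\mathcal D$ and $y=c$.

We use the converse of Verdú and Han (1994). For every rule $\hat y$ and every $a>0$,
$$\mathbb P(\hat y=y)\le\mathbb P\Big(\log\frac{p_y(x)}{\varphi_\sigma(x)}>\log k-a\Big)+e^{-a}.\tag{9}$$
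Indeed, the complementary event contributes at most $\frac1k\sum_c\int_{\hat y=c}ke^{-a}\varphi_\sigma=e^{-a}$. Decompose
$$\log\frac{p_y(x)}{\varphi_\sigma(x)}=\underbrace{\log\frac{p_y(x)}{\varphi_\sigma(x-\hat\mu_y)}}_{L_1}+\underbrace{\frac{\langle\hat\mu_y,x\rangle-\|\hat\mu_y\|^2/2}{\sigma^2}}_{L_2}.$$

To bound $L_1$, let $e_\ell=\mathbb E\|\mu_y-\hat\mu_y\|^2$ when each class has $\ell$ labels. Since $VV^\top=(k/r)I$, this is the quantity in Lemma 2(ii). As $\ell\to\infty$ in our regime, both $e_\ell$ and $e_{\ell+1}$ tend to $1-q(s)$. Moreover,
$$\mathbb EL_1=\frac{e_\ell}{2\sigma^2}-I(\mu_y;x\mid\mathcal D,y).$$
The mutual information equals half the integral of the minimum mean squared error over signal-to-noise ratios in $[0,\sigma^{-2}]$ (Guo et al., 2005). The integrand is at least $e_{\ell+1}$, because $(x,y)$ is one further labeled example. Hence
$$\mathbb EL_1\le\frac{e_\ell-e_{\ell+1}}{2\sigma^2}=o(\log k).$$
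The negative part of $L_1$ has mean at most $\mathbb Ee^{-L_1}=1$. So $L_1=o_{\mathbb P}(\log k)$.

To evaluate $L_2$, use orthogonality of conditional expectation and Lemma 2:
$$\mathbb E\|\hat\mu_y-w_y\|^2=\mathbb E\|\mu_y-w_y\|^2-e_\ell\to\int(p-f_s)^2d\rho .$$
This limit can be made arbitrarily small. By (8), both $\|\hat\mu_y\|^2$ and $\langle\hat\mu_y,\mu_y\rangle$ tend to $q(s)$ in probability. Also $\sigma\langle\hat\mu_y,\xi\rangle\to0$. Thus $L_2=(\gamma q(s)+o_{\mathbb P}(1))\log k$.

If $\gamma q(s)<1$, take $a=\sqrt{\log k}$ in (9). Both terms vanish. ∎

**Independent Gaussian means.** Let the $\mu_c$ be independent $\mathcal N(0,I/d)$, with $k=o(d)$. Write $\mu_c=\bar\mu+Av_c$, where $A$ has independent Gaussian entries and is independent of the average $\bar\mu$. The proof of Lemma 1(b) shows that the law of the unlabeled sums depends only on $(\bar\mu,AA^\top)$.

Given these, $A=U_0SO$, with $S$ known and diagonal and $O$ Haar distributed. With high probability, $\|S-I\|$ and $\|\bar\mu\|$ are $o(1)$. The labels reveal $\sqrt{\bar s}\,SO+N$. Adding noise row by row shows that this observation lies, in informativeness, between two instances of (1) at levels $s\pm o(1)$. It is also within $o(1)$ of (1) in operator norm. So the limit of $e_\ell$ and (8) are unchanged, and the proof of part (a) applies.

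## B Analysis of Softmax and Causal Attention

### B.1 Supporting Lemmas

A *quadratic head* maps a token $z$ to $\sum_{j\le n}(z^\top Wz_j)(z^\top W'z_j)W_vz_j$.

**Lemma 3.** *Every network of linear and quadratic heads is a limit, uniformly on compact sets of prompts, of softmax networks with the same depth and width and at most four times as many heads.*

**Proof.** Multiplying the value matrix by $e^\beta$ and letting $\beta\to\infty$ gives $E_W(z)=\sum_je^{z^\top Wz_j}W_vz_j$. As $\eta\to0$, the expressions
$$\frac{E_{\eta W}-E_0}{\eta}\qquad\text{and}\qquad\frac{E_{\eta(W+W')}-E_{\eta W}-E_{\eta W'}+E_0}{\eta^2}$$
converge to a linear head and a quadratic head. All these limits are locally uniform, and such limits of continuous maps are preserved under composition. ∎

We may therefore build the network from linear and quadratic heads. Each layer writes to $O(d)$ unused coordinates, and fixed linear combinations are absorbed into later weights. Note that $\Lambda\ge4$ and $k\le d+1\le\Lambda$.

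For $u\in\mathbb R^{d+1}$, call $w(u)=M^\top u\in\mathbb R^k$ its *weight vector*. The last basis vector $e$ has $w(e)=\mathbf 1$. Put $\tilde x_i=(x_i,1)$ and $I_0=\operatorname{diag}(I_d,0)$, and define
$$S_j=\frac kn\sum_{i\le n}\tilde x_i^{\otimes j}\quad(j=1,2,3),\qquad \hat\Sigma=S_2-k\sigma^2I_0,\qquad\Sigma=MM^\top .$$
Below, $\odot$ denotes the entrywise product and $^+$ the pseudoinverse.

**Lemma 4.** *For every $C_0$ there is $C$ such that the following holds for $n\ge\Lambda^C$. After $O(\log\Lambda)$ preparatory layers, a token holding $u,u'$ can compute $\langle u,S_1\rangle$, $\hat\Sigma u$ and a vector $u\star u'$ using $O(1)$ layers and heads. With probability at least $1-\varepsilon/4$, for all $\|u\|,\|u'\|\le\Lambda^2$, these are within $\Lambda^{-C_0}$ of*
$$\mathbf 1^\top w(u),\qquad Mw(u),\qquad (M^\top)^+\big(w(u)\odot w(u')\big),$$
*respectively.*

**Proof.** Linear heads compute $\langle u,S_1\rangle$, $S_2u$ and scalar multiples of $S_1$.

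*Preparation.* Suppose each context token holds $R\tilde x_i$ for a common matrix $R$. Then one linear head applies $G=RS_2$ to any vector held by a token. Start from $R_0=\alpha\hat\Sigma$, and update the stored vectors, in $O(1)$ layers per step, according to
$$R_{j+1}=2R_j-G_j\hat\Sigma R_j,\qquad G_j=R_jS_2 .$$
With $\hat K=\hat\Sigma S_2\hat\Sigma\succeq0$, induction gives
$$G_j=\sum_{i<2^j}(I-\alpha\hat K)^i\,\alpha\hat\Sigma S_2,\qquad I-G_j\hat\Sigma=(I-\alpha\hat K)^{2^j}.\tag{10}$$
Let $R,G$ be the final matrices.

*The product.* Put $a=G\hat\Sigma u$ and $a'=G\hat\Sigma u'$, and define
$$u\star u'=G\Big[S_3(a,a',\cdot)-\sigma^2\big(\langle a,I_0a'\rangle S_1+\langle a,S_1\rangle I_0a'+\langle a',S_1\rangle I_0a\big)\Big].\tag{11}$$
The term $S_3(a,a',\cdot)$ is a quadratic head. So are the remaining products, since for any scalar $t$ held by the token,
$$ta=\frac kn\sum_i(t\cdot1)\langle\hat\Sigma u,\tilde x_i\rangle R\tilde x_i,\qquad\langle a,I_0a'\rangle=\frac kn\sum_i\langle\hat\Sigma u,\tilde x_i\rangle\langle I_0a',R\tilde x_i\rangle .$$

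*Population moments.* First replace each $S_j$ by its expectation. Then $S_1=M\mathbf 1$ and $\hat\Sigma=\Sigma$. By the Gaussian third-moment formula, the bracket in (11) equals $M(w(a)\odot w(a'))$.

The matrix $K=\Sigma(\Sigma+k\sigma^2I_0)\Sigma\succeq\Sigma^3$ has the same range as $M$, and its nonzero eigenvalues lie in $[\lambda^6,\Lambda^{O(1)}]$. Choose $\alpha=\Lambda^{-O(1)}$ with $\alpha\|K\|\le\frac12$. By (10), after $j=O(\log\Lambda)$ steps, $G\Sigma$ is within any prescribed inverse power of $\Lambda$ of the orthogonal projection onto that range. This projection preserves weight vectors, and $M=\Sigma(M^\top)^+$. The claim follows for population moments.

*Sampling error.* By independence, $\mathbb E\|S_j-\mathbb ES_j\|_F^2\le\Lambda^{O(1)}/n$. So with probability at least $1-\varepsilon/4$, all three deviations are at most $\Lambda^{O(1)}/\sqrt n$. On this event, $I-\alpha\hat K$ and $I-\alpha K$ are contractions. Telescoping in (10) shows that $G$ changes by at most $4^j\Lambda^{O(1)}/\sqrt n$. Since $2^j=\Lambda^{O(1)}$ and (11) has bounded degree, a large enough $C$ suffices. ∎

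### B.2 Proof of Theorem 3

Let $\bar x_c$ be the mean of the labeled examples of class $c$, and let $\pi(c)=\arg\max_j\langle\bar x_c,\mu_j\rangle$. We construct logits close to $\langle x,\mu_{\pi(c)}\rangle$.

**A good event.** Conditioning of the means gives $\|\mu_a-\mu_b\|\ge\sqrt2\lambda$ for $a\ne b$. Hence, for $z\in\{x,\bar x_1,\dots,\bar x_k\}$,
$$\mathbb P\big(|\langle z,\mu_a-\mu_b\rangle|<\Lambda^{-5}\big)\le\Lambda^{-5}\sqrt\ell/(\lambda\sigma)\le\varepsilon\Lambda^{-4}.$$
There are at most $k^3$ such events. Also, $\mathbb E\|z\|^2\le(\varepsilon\Lambda)^2$. With probability at least $1-3\varepsilon/4$, therefore, all these gaps are at least $\Lambda^{-5}$, all these vectors have norm at most $\Lambda^2$, and the event of Lemma 4 holds. We work on this event.

**Initialization.** A labeled token $i$ of class $c$ obtains $\bar x_c=\frac1\ell\sum_j\langle\mathbf y_i,\mathbf y_j\rangle x_j$ with one linear head. It starts from
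$$u=\frac1{2k}\Big(\frac{\bar x_c}{2\Lambda^2},\,1\Big).$$
Its weights $w=w(u)$ lie in $[\frac1{4k},\frac3{4k}]$. The ratio $\theta=\max_{j\ne\pi(c)}|w_j|/w_{\pi(c)}$ is at most $1-\Lambda^{-8}$.

**One round.** A round applies $u\leftarrow u\star u$ once. It then applies
$$u\leftarrow u\star\big((2-\langle u,S_1\rangle)e\big)$$
a total of $J=\lceil\log_2(320k\log\Lambda)\rceil$ times.

Suppose $\|w\|_1\in[\frac14,\frac54]$ at the start, and first ignore the errors in Lemma 4. The first step replaces $w$ by $w\odot w$, whose sum $S$ satisfies $|1-S|\le1-\frac1{16k}$. Each later step multiplies the weights by $2-S$, which squares $1-S$. The result is within $\Lambda^{-20}$ of $w\odot w/\|w\|_2^2$ in $\ell_1$.

The map $w\mapsto(2-\mathbf 1^\top w)w$ is $6$-Lipschitz on the $\ell_1$ ball of radius $2$. Moreover, $6^J\le\Lambda^{O(1)}$ with an exponent independent of $C_0$. For a large absolute $C_0$, induction keeps the perturbed weights in this ball and all input vectors below norm $\Lambda^2$. The actual output $w'$ then satisfies
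$$\big\|w'-w\odot w/\|w\|_2^2\big\|_1\le\Lambda^{-19}.$$
In particular, the next round starts under the same hypotheses.

**Convergence.** The largest entry of $w\odot w/\|w\|_2^2$ is at least $1/k$. So the new ratio satisfies $\theta'\le\theta^2+\Lambda^{-17}$. While $\theta\ge\frac12$, the gap $1-\theta$ grows by a factor of at least $5/4$. Afterwards, $\theta'\le\theta/2+\Lambda^{-17}$.

After $O(\log\Lambda)$ rounds, $\theta\le\Lambda^{-16}$ and $\|w-e_{\pi(c)}\|_1\le\Lambda^{-13}$. Let $\hat m_i$ be the first $d$ coordinates of $\hat\Sigma u$ at token $i$. Then $\|\hat m_i-\mu_{\pi(c)}\|\le2\Lambda^{-13}$.

**Readout.** The query computes $\frac1\ell\sum_i\langle x,\hat m_i\rangle\mathbf y_i$, to which unlabeled tokens contribute zero. The total depth is $O(\log^2\Lambda)$.

Apply Lemma 3 on a compact set that contains the prompt with probability at least $1-\varepsilon/4$ for all admissible means. We obtain a softmax network whose logits, with probability at least $1-\varepsilon$, are within $3\Lambda^{-11}<\Lambda^{-5}/2$ of $\langle x,\mu_{\pi(c)}\rangle$.

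On this event, the prediction is correct unless one of the following occurs.

1. The oracle misclassifies $x$. This has probability $\mathcal E_0(\sigma)$.
2. $\pi(y)\ne y$. This has probability $\mathcal E_0(\sigma/\sqrt\ell)$.
3. $\pi(c)=y$ for some $c\ne y$. Since $y$ is uniform and independent of the context, this has probability at most $\frac1k\sum_c\mathbb P(\pi(c)\ne c)=\mathcal E_0(\sigma/\sqrt\ell)$.

Adding these bounds gives (5). ∎

### B.3 Proof of Theorem 4

Call a sequence $f=(f_1,\dots,f_{n+1})$ of functions of the prompt a *channel* if it is a fixed linear readout of the tokens of a causal network that leaves the input coordinates unchanged. Networks can be run in disjoint coordinates, so the channels form a vector space. This space contains the input coordinates and the constant $1$.

Write $\mathsf I(g)_i=\sum_{j\le i}g_j$. One causal head shows that $f\cdot\mathsf I(gh)$ is a channel whenever $f,g,h$ are.

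We claim that $f\cdot\mathsf I(g_1\cdots g_p)$ is a channel for all $p$ and all channels $f,g_1,\dots,g_p$. This holds for $p\le2$. Assume it for $p$, and put $b=g_1\cdots g_p$ and $a=g_{p+1}$. Splitting a double sum along its diagonal gives
$$\mathsf I(ab)=\mathsf I\big(a\,\mathsf I(b)\big)+\mathsf I\big(b\,\mathsf I(a)\big)-\mathsf I(a)\,\mathsf I(b).\tag{12}$$
By hypothesis, $a\,\mathsf I(b)$ is a channel. The sequence $b\,\mathsf I(a)=(g_1\mathsf I(a))g_2\cdots g_p$ is a product of $p$ channels. Finally, $(f\,\mathsf I(a))\,\mathsf I(b)$ is a channel. So each term on the right of (12), multiplied by $f$, is a channel. This proves the claim.

Let $\mathcal A$ be the algebra generated by the channels under pointwise products. By the claim, $\mathsf I$ maps $\mathcal A$ into the channels. The strict prefix sum $\mathsf I'(g)=\mathsf I(g)-g$ therefore preserves $\mathcal A$. For monomials $h_1,\dots,h_{n+1}$ in the input coordinates, consider the channel
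$$\mathsf I\big(h_{n+1}\,\mathsf I'(h_n\,\mathsf I'(\cdots\mathsf I'(h_1)))\big).$$
At the query it equals
$$\sum_{i_1<\dots<i_{n+1}\le n+1}\ \prod_jh_j(z_{i_j})=\prod_jh_j(z_j).$$
These products span all polynomials in the prompt.

For each of the finitely many label patterns, the posterior class probabilities are continuous in the features. Approximate them within $\delta$ by polynomials on a compact set of probability at least $1-\delta$. The resulting network has error at most the Bayes error plus $3\delta$.

For the last assertion, (12) with $p=2$ delivers all first, second and third moment sums to the query, using $O(1)$ layers and $O(d^3)$ heads. Single prefix sums deliver the class means. If $\chi$ is the coordinate marking the query, then $f\cdot\mathsf I(\chi g)$ equals $fg$ at the query. So one layer can multiply any pairs of its coordinates.

The query first subtracts its own contribution from the moment sums. It then performs the computation of Appendices B.1 and B.2 for all $k$ classes in parallel. That computation has $O(\log^2\Lambda)$ steps, each a polynomial map of bounded degree in polynomially many variables. Each step takes $O(1)$ causal layers, and (5) follows as before. ∎
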